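\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb,url}
\usepackage[top=20mm, bottom=20mm, left=30mm, right=30mm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sunam}{\mathbf{S}}
\newcommand{\wunam}{\mathbf{W}}
\newcommand{\cond}{\mathbf{C}}
\newcommand{\cons}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\simp}{\Delta}
\newcommand{\bis}{\beta}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Max}{Max}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defn]{Remark}
\newtheorem{eg}[defn]{Example}

\begin{document}

\title{Decisiveness of votewise rules with a convex or monotone consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

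\begin{abstract}
A distance rationalizable voting rule chooses the outcomes whose consensus sets are nearest to the given election. Hadjibeyli and Wilson proved that a generalized unanimity consensus and an $\ell^p$-votewise distance, $1\leq p<\infty$, yield a hyperplane rule, so that ties have measure zero in the vote simplex. They asked whether ties are also rare for the Condorcet consensus.

For $1\leq p<\infty$ we characterize the convex consensuses for which, under every $\ell^p$-votewise metric, distinct outcomes have distinct scores almost everywhere. The only obstruction is a particular kind of common supporting hyperplane, which we call a bridge. A polyhedral consensus without bridges yields a hyperplane rule under each such metric. The Condorcet winner consensus has no bridge, which answers the question for all these metrics and covers the homogenized Dodgson rule. In contrast, with at least four candidates, the Condorcet consensus for complete rankings and the Hamming metric give ties on an open set.

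We also treat elections with $n$ voters and $m$ candidates. For an anonymous, Maskin monotone, single-winner consensus, and an $\ell^p$-votewise distance ($p<\infty$) based on the discrete, inversion or footrule metric, a uniformly random election is tied with probability at most $3\sqrt{m\ln m/n}$. For this class of rules the bound is optimal up to the constant.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

This paper concerns the frequency of ties under voting rules that are defined by minimizing a distance.

Such a rule has two ingredients. A \emph{consensus} assigns an outcome to certain elections, and a \emph{distance} is used to find the consensus elections nearest to any other one. Elkind, Faliszewski and Slinko \cite{EFS2015} singled out the \emph{votewise} distances, which compare two elections one voter at a time. The plurality, Borda, Kemeny and Dodgson rules all arise from them.

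Hadjibeyli and Wilson \cite{HW} showed that on the vote simplex an $\ell^p$-votewise distance becomes a Wasserstein distance, so that ties lie on Wasserstein bisectors of consensus sets. Their main result on decisiveness \cite[Corollary 6.9]{HW} says that for $p<\infty$ every \emph{generalized unanimity} consensus yields a hyperplane rule in the sense of Mossel, Procaccia and R\'acz \cite{MPR2013}. Here the consensus sets are faces of the simplex, each voter can be moved without regard to the others, and the scores are linear. That argument is not available for the Condorcet consensus. They asked \cite[Section 7]{HW} whether the homogenized Dodgson rule, and votewise Condorcet rules in general, have a small tied set. Some hypothesis on the consensus is needed, since they also found consensuses with ties on an open set \cite[Corollary 5.5]{HW}.

Related work falls into two groups. In geometry, bisectors are usually studied for one fixed norm. Point sites under polyhedral norms are treated in \cite{CJS,JJ}, and Reem \cite{Reem} excludes fat bisectors between disjoint sites in general position with respect to the unit sphere. Full-dimensional Voronoi cells and medial axes of varieties are related to tangent and bitangent spaces by Becedas, Kohn and Venturello \cite{BKV} and by Duarte et al.\ \cite{DKLTW}. Thus the idea that degeneracy comes from a common tangent is known. Our task is to determine which common tangents matter inside the simplex when the metric on rankings is arbitrary.

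In voting theory, Xia \cite{Xia2021} studied the asymptotic probability of ties, with a fixed number of candidates, for scoring rules, maximin, Schulze, Copeland and several others. For Dodgson's rule itself, the score of a uniformly random election agrees with a simple formula with high probability when there are sufficiently many voters \cite{HH2009,MPS2008}, and one can deduce that ties are rare in that model. This argument applies near the centre of the simplex and uses the particular metric.

\subsection{Outline of paper and our contribution}

Section~\ref{s:defs} fixes notation. Throughout, $1\leq p<\infty$, and distances between rankings are finite.

Section~\ref{s:bisectors} contains the main result, Theorem~\ref{thm:main}. It replaces the sufficient condition of \cite{HW} by one that is necessary and sufficient: a convex consensus has small bisectors under every $\ell^p$-votewise metric if and only if it has no \emph{bridge}. The condition involves neither the metric nor $p$. When it holds, a polyhedral consensus yields a hyperplane rule. We recover \cite[Corollary 6.9]{HW} in Example~\ref{eg:unanimity}.

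In Section~\ref{s:condorcet} we apply the criterion. Qualified majority and qualified Condorcet winner consensuses have no bridge, which answers the question of \cite{HW} for every $\ell^p$-votewise metric (Corollary~\ref{cor:condorcet}). With at least three candidates, Condorcet consensuses that rank two or more of them do have bridges. Some of these give ties on an open set although they meet all the requirements recommended in \cite[Section 7]{HW}.

Section~\ref{s:finite} deals with the original rules on profiles, which need not be homogeneous. Monotonicity takes the place of convexity. For an anonymous, Maskin monotone, single-winner consensus and any $\ell^p$-votewise metric, we bound the tie probability by an explicit multiple of $n^{-1/2}$, provided that votes are independent and the probabilities of rankings are bounded below. For uniform votes and the usual metrics we obtain the best possible dependence on the number of candidates for this class (Propositions~\ref{prop:sharp} and~\ref{prop:plurality}). Section~\ref{s:future} lists what remains open.

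\section{Basic definitions}\label{s:defs}

We follow the terminology of \cite{HW}. Let $C$ be a set of $m\geq2$ candidates. We write $L_s(C)$ for the set of strict rankings of $s$ of them, and put $L=L_m(C)$ and $M=m!$. The possible \hl{outcomes} form a nonempty set $\Omega\subseteq L_s(C)$. A \hl{profile} with $n$ voters is an element $\pi\in L^n$.

\begin{defn}
The \hl{vote simplex} $\simp\subset\reals^L$ is the set of probability distributions on $L$. Its corners are denoted by $e_t$, its relative interior by $\simp^\circ$, and the face spanned by $S\subseteq L$ by $\simp(S)$. A subset of $\simp$ is \hl{large} if it contains a ball, and \hl{small} otherwise.
\end{defn}

Balls, hyperplanes and Lebesgue measure refer to the affine hull of $\simp$. For $x\in\simp$, we write $x(S)$ for the mass of $S\subseteq L$ and $x(a\succ b)$ for the mass of the rankings that place $a$ above $b$. The \hl{vote distribution} of $\pi$ is $\frac1n\sum_i e_{\pi_i}$.

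\subsection{Consensus}

\begin{defn}
A \hl{consensus on profiles} with $n$ voters is a family $\cons=(\cons_r)_{r\in\Omega}$ of disjoint nonempty subsets of $L^n$. It is \hl{anonymous} if each $\cons_r$ is invariant under permutations of the voters.

A \hl{convex consensus} is a family $(K_r)_{r\in\Omega}$ of nonempty compact convex subsets of $\simp$ whose pairwise intersections are small. It is \hl{polyhedral} if each $K_r$ is a polytope.
\end{defn}

We allow the sets $K_r$ to touch because we work with closures, which does not affect distances to them.

\begin{eg}\label{eg:consensus}
The following consensuses are polyhedral.
\begin{itemize}
\item Given disjoint nonempty sets $S_r\subseteq L$ and $1/2\leq\alpha\leq1$, the \hl{generalized majority} consensus has $K_r=\{y: y(S_r)\geq\alpha\}$. The case $\alpha=1$ is \hl{generalized unanimity}. If $S_r$ consists of the rankings beginning with $r$, we get the qualified majority consensus of \cite{HW2}. For $\alpha=1$ this is weak unanimity $\wunam$ when $s=1$ and strong unanimity $\sunam$ when $s=m$.
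\item Given $1/2\leq\alpha<1$, the \hl{qualified Condorcet} consensus $\cond^{(\alpha,s)}$ of \cite{HW2} has, for $r=(r_1,\dots,r_s)\in L_s(C)$,
$$K_r=\{y: y(r_i\succ b)\geq\alpha\text{ for all $i\leq s$ and all }b\notin\{r_1,\dots,r_i\}\}.$$
The usual Condorcet consensus is $\cond=\cond^{(1/2,1)}$.
\end{itemize}
On profiles, each is defined by imposing the same inequalities on the vote distribution, strictly if $\alpha<1$.
\end{eg}

\subsection{Distances}

\begin{defn}
A \hl{distance} on $L$ is a function $d:L\times L\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. It is a \hl{quasimetric} if it is positive off the diagonal, and a \hl{metric} if it is also symmetric.

For a norm $N$ on $\reals^n$, the \hl{votewise distance} between profiles is
$$d^N(\pi,\sigma)=N\bigl(d(\pi_1,\sigma_1),\dots,d(\pi_n,\sigma_n)\bigr).$$
We write $d^p$ when $N$ is the $\ell^p$ norm.
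\end{defn}

Three metrics will recur. The \hl{discrete metric} $d_H$ equals $1$ off the diagonal. The \hl{inversion metric} $d_K$ counts the pairs of candidates on which two rankings disagree. The \hl{footrule} $d_S$ adds up, over all candidates, the absolute difference between their two ranks.

\subsection{Scores and rules}

\begin{defn}
On profiles, the \hl{score} of $r$ is $F_r(\pi)=\min_{\sigma\in\cons_r}d^N(\pi,\sigma)$.

On the simplex, put $\kappa(t,t')=d(t,t')^p$. A \hl{plan} from $x$ to $y$ is a nonnegative $L\times L$ matrix $A$ with row sums $x$ and column sums $y$. Its \hl{cost} is $\sum_{t,t'}A_{tt'}\kappa(t,t')$. For nonempty compact $K\subseteq\simp$, let $f_K(x)$ be the least cost of a plan from $x$ to a point of $K$. The \hl{score} of $r$ is $f_r=f_{K_r}$.

In either setting the associated rule, written $\R(\cons,d^N)$ or $\R(\cons,d^p)$, returns the outcomes of least score.
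\end{defn}

Thus $f_K(x)^{1/p}$ is the $p$-Wasserstein distance from $x$ to $K$, as in \cite[Section 3]{HW}. On profiles, $\R(\wunam,d_H^1)$ is plurality, $\R(\cond,d_K^1)$ is Dodgson's rule, and $\R(\cond,d_H^1)$ is the voter replacement rule of \cite{EFS2012}. The last two are not homogeneous, but their simplex versions are their homogenizations in the following sense.

\begin{prop}\label{prop:homog}
For the consensus $\cond^{(\alpha,1)}$ and distance $d^p$, a profile $\pi\in L^n$ with vote distribution $x$ satisfies
$$0\leq F_a(\pi)^p-nf_a(x)\leq(M^2+m)\max\kappa .$$
Hence $F_a(k\pi)^p/(kn)\to f_a(x)$ as $k\to\infty$, where $k\pi$ consists of $k$ copies of $\pi$.
\end{prop}

\begin{proof}
Every profile in $\cons_a$ determines a plan from $x$ to $K_a$, which gives the lower bound. Conversely, let $A$ be an optimal plan. For each $t,t'$, assign the ranking $t'$ to $\lfloor nA_{tt'}\rfloor$ of the voters with ranking $t$. Fewer than $M^2$ voters remain, and we assign them a ranking with $a$ first. For each $b\neq a$, at most $(1-\alpha)n$ voters now prefer $b$ to $a$. Giving a ranking with $a$ first to at most one more voter for each $b$ makes these inequalities strict.
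\end{proof}

For Dodgson's rule this limiting score is due to Fishburn \cite{Fish1977}, and it was expressed as a linear program in \cite{RSV2003}.

\begin{defn}
The \hl{bisector} of $K$ and $K'$ is $\bis(K,K')=\{x\in\simp: f_K(x)=f_{K'}(x)\}$. The bisectors of a consensus are the sets $\bis(K_r,K_{r'})$ with $r\neq r'$. The \hl{boundary} of a rule is the set where it returns more than one outcome. A rule on $\simp$ is a \hl{hyperplane rule} if there are finitely many hyperplanes such that the rule is single-valued and constant on each component of their complement in $\simp$.
\end{defn}

As in \cite{HW}, no tie-breaking is permitted in this definition, so the boundary of a hyperplane rule has measure zero. The boundary of $\R(\cons,d^p)$ always lies in the union of the bisectors.

\section{Small bisectors and hyperplane rules}\label{s:bisectors}

In this section $K$ and $K'$ are nonempty compact convex subsets of $\simp$. For $w\in\reals^L$ let $h_K(w)=\max_{y\in K}w\cdot y$, and let $\Min(w)$ and $\Max(w)$ be the sets of rankings at which $w$ is least and greatest.

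\begin{defn}\label{def:bridge}
A \hl{bridge} between $K$ and $K'$ is a triple $(w,y,y')\in\reals^L\times K\times K'$ such that
\begin{itemize}
\item[(B1)] $w\cdot y=h_K(w)=h_{K'}(w)=w\cdot y'$;
\item[(B2)] $y_t>0$ and $y'_t>0$ for every $t\in\Min(w)$;
\item[(B3)] $\sum_{t\in\Max(w)}\max(y_t,y'_t)<1$.
\end{itemize}
A convex consensus \hl{has a bridge} if there is a bridge between $K_r$ and $K_{r'}$ for some $r\neq r'$.
\end{defn}

\begin{remark}
By (B3), $w$ is not constant. Condition (B1) therefore describes a hyperplane that touches $K$ at $y$ and $K'$ at $y'$, with both sets on the same side. If we think of $w(t)$ as the height of $t$, the other two conditions will ensure that an open set of distributions can reach both $y$ and $y'$ by moving mass strictly downhill.
\end{remark}

\subsection{Duality}

We begin with a form of Kantorovich duality (see \cite[Ch.~5]{Vill2008}). Call $(\phi,u)\in\reals^L\times\reals^L$ \hl{feasible} if $\phi(t)-u(t')\leq\kappa(t,t')$ for all $t,t'\in L$.

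\begin{prop}\label{prop:dual}
For each distance $d$ and each $p$ there is a polytope $P$ of feasible pairs such that, for all $K$ and $x\in\simp$,
\begin{equation}\label{eq:dual}
f_K(x)=\max_{(\phi,u)\in P}\bigl(\phi\cdot x-h_K(u)\bigr).
\end{equation}
In particular $f_K$ is Lipschitz. If $(\phi,u)$ is any feasible pair with $\phi\cdot x-h_K(u)=f_K(x)$, and $A$ is a plan of cost $f_K(x)$ from $x$ to $y\in K$, then
\begin{equation}\label{eq:slack}
u\cdot y=h_K(u),\qquad\text{and}\qquad \phi(t)-u(t')=\kappa(t,t')\text{ whenever }A_{tt'}>0.
\end{equation}
\end{prop}

\begin{proof}
By linear programming duality, the least cost of a plan from $x$ to $y$ is the maximum of $\phi\cdot x-u\cdot y$ over the polyhedron of feasible pairs. The maximizers form a nonempty face. Choose a point in each of the finitely many nonempty faces, and let $P$ be the convex hull of these points. Then $f_K(x)=\min_{y\in K}\max_P(\phi\cdot x-u\cdot y)$, and the minimax theorem gives \eqref{eq:dual}. For the last assertion, note that
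$$0=f_K(x)-\phi\cdot x+h_K(u)=\sum_{t,t'}A_{tt'}\bigl(\kappa(t,t')-\phi(t)+u(t')\bigr)+\bigl(h_K(u)-u\cdot y\bigr),$$
and every term on the right is nonnegative.
\end{proof}

Let $D_K(x)\subseteq P$ be the set of maximizers in \eqref{eq:dual}. It is nonempty, compact and convex, because the function being maximized is continuous and concave.

\subsection{Sets without a bridge}

Say that $K$ is \hl{$d$-closed} if $f_K$ vanishes only on $K$. This is automatic when $d$ is a quasimetric. We introduce it in order to cover the degenerate distances allowed in \cite{HW}.

\begin{prop}\label{prop:key}
Let $K,K'$ be $d$-closed, and let $x\in\simp^\circ$ satisfy $f_K(x)=f_{K'}(x)>0$. If there are $(\phi,u)\in D_K(x)$ and $(\phi',u')\in D_{K'}(x)$ such that $\phi-\phi'$ is constant, then there is a bridge between $K$ and $K'$.
\end{prop}

\begin{proof}
Subtracting the same constant from $\phi$ and $u$ preserves feasibility and the value of $\phi\cdot x-h_K(u)$. We may therefore assume that $h_K(u)=h_{K'}(u')=0$. Then $\phi\cdot x=\phi'\cdot x$, so $\phi=\phi'$. Define
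$$w(t)=\min\bigl(u(t),u'(t)\bigr).$$
The pair $(\phi,w)$ is feasible, and in particular $\phi\leq w$.

Let $A$ be a plan of cost $f_K(x)$ from $x$ to $y\in K$. We may assume that $\kappa(t,t')>0$ whenever $t\neq t'$ and $A_{tt'}>0$. Indeed, if we cancel all moves of cost zero and leave that mass in place, the cost is unchanged. The new endpoint can be moved to the old one at no cost, so it still lies in $K$.

Suppose that $A_{tt'}>0$. By \eqref{eq:slack} and feasibility of $(\phi,w)$,
$$u(t')=\phi(t)-\kappa(t,t')\leq w(t')\leq u(t').$$
Thus $w=u$ on the support of $y$, and $w\cdot y=u\cdot y=0$. Since $w\leq u$ gives $h_K(w)\leq0$, we have $w\cdot y=h_K(w)=0$. If in addition $t\neq t'$, then
$$w(t)\geq\phi(t)=w(t')+\kappa(t,t')>w(t').$$
So $A$ moves mass only strictly downhill. No mass leaves a ranking in $\Min(w)$ and none arrives at a ranking in $\Max(w)$, whence
$$y_t\geq x_t\quad(t\in\Min(w)),\qquad\qquad y_t\leq x_t\quad(t\in\Max(w)).$$
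The same argument for $K'$ gives $y'\in K'$ that satisfies these inequalities and $w\cdot y'=h_{K'}(w)=0$. This proves (B1), and (B2) follows from $x\in\simp^\circ$. Finally, some mass moves because $f_K(x)>0$, so $w$ is not constant. The sum in (B3) is therefore at most $x(\Max(w))<1$.
\end{proof}

\begin{prop}\label{prop:small}
Let $K,K'$ be $d$-closed and have no bridge. Near each of its points in $\simp^\circ\setminus(K\cap K')$, the bisector $\bis(K,K')$ is the graph of a Lipschitz function over a hyperplane, and $f_K-f_{K'}$ changes sign across it. If $K\cap K'$ is small, then $\bis(K,K')$ has measure zero.
\end{prop}

\begin{proof}
Let $x$ be such a point. The common value of $f_K(x)$ and $f_{K'}(x)$ is positive. By Proposition~\ref{prop:key}, the compact convex set
$$\{\phi-\phi' : (\phi,u)\in D_K(x),\ (\phi',u')\in D_{K'}(x)\}$$
does not meet the line of constant functions. Hence there is $v\in\reals^L$ with $\sum_tv_t=0$ such that $(\phi-\phi')\cdot v>1$ on this set. A limit of maximizers in \eqref{eq:dual} at points tending to $x$ is a maximizer at $x$. Since $P$ is compact, there is a ball $U\subseteq\simp^\circ$ about $x$ such that $(\phi-\phi')\cdot v>1$ whenever $z,z'\in U$, $(\phi,u)\in D_K(z)$ and $(\phi',u')\in D_{K'}(z')$.

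Apply this with $z'=z+\tau v$ and $\tau>0$. From \eqref{eq:dual},
$$f_K(z')\geq f_K(z)+\tau\,\phi\cdot v,\qquad f_{K'}(z)\geq f_{K'}(z')-\tau\,\phi'\cdot v.$$
Thus $g=f_K-f_{K'}$ satisfies $g(z+\tau v)-g(z)\geq\tau$ within $U$. Let $\Lambda$ be a Lipschitz constant for $g$. For every sufficiently short vector $\xi$ parallel to $\simp$ and orthogonal to $v$, we have $|g(x+\xi)|\leq\Lambda|\xi|$. The line $x+\xi+\reals v$ therefore contains exactly one zero $x+\xi+\tau(\xi)v$ of $g$ in $U$, and $g$ changes sign there. The same two estimates give $|\tau(\xi)-\tau(\xi')|\leq\Lambda|\xi-\xi'|$. This proves the first assertion.

The bisector is covered by countably many such graphs, together with $\simp\setminus\simp^\circ$ and $K\cap K'$. A small convex set lies in a hyperplane, so if $K\cap K'$ is small then all these sets have measure zero.
\end{proof}

\subsection{Sets with a bridge}

\begin{prop}\label{prop:large}
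If there is a bridge between $K$ and $K'$, then for each $p$ there is a metric $d$ on $L$ for which $\bis(K,K')$ is large.
\end{prop}

\begin{proof}
Let $(w,y,y')$ be a bridge, let $h$ be the common value in (B1), and let $\varepsilon$ be the least positive difference between values of $w$. Put
$$\kappa(t,t')=\max\bigl(|w(t)-w(t')|,\varepsilon\bigr)\quad(t\neq t'),\qquad\kappa(t,t)=0.$$
This is a metric, and hence so is $d=\kappa^{1/p}$. Every plan from $x$ to $z$ costs at least $w\cdot x-w\cdot z$, with equality if it moves mass only strictly downhill. In particular, both $f_K(x)$ and $f_{K'}(x)$ are at least $w\cdot x-h$.

Let $\eta$ be the least of the numbers $y_t,y'_t$ with $t\in\Min(w)$. Let $U$ be the set of $x\in\simp^\circ$ such that
$$x_t>\max(y_t,y'_t)\ \text{ for all }t\in\Max(w),\qquad x(L\setminus\Max(w))<\eta .$$
This set is open, and it is nonempty by (B2) and (B3).

Given $x\in U$, move all the mass on rankings outside $\Max(w)\cup\Min(w)$ to one ranking in $\Min(w)$. Afterwards each $t\notin\Max(w)$ holds at most $y_t$, while each $t\in\Max(w)$ holds more than $y_t$. Use the surplus on $\Max(w)$ to fill the deficits elsewhere. This is a plan from $x$ to $y$ that moves mass only strictly downhill, so $f_K(x)=w\cdot x-h$. The same construction works for $y'$, so $U\subseteq\bis(K,K')$.
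\end{proof}

\subsection{The characterization}

\begin{prop}\label{prop:polyhedral}
Let $d$ be a distance and $\cons$ a polyhedral consensus whose bisectors under $d^p$ are small. Then $\R(\cons,d^p)$ is a hyperplane rule.
\end{prop}

\begin{proof}
The epigraph of $f_r$ is a projection of a polyhedron, so on $\simp$ the function $f_r$ is the maximum of finitely many affine functions. Let $\lambda_1,\dots,\lambda_k$ be the distinct affine functions on $\simp$ that occur for the various $r$. Each set $\{\lambda_i=\lambda_j\}$ with $i\neq j$ is a hyperplane or is empty. On a component of the complement of these sets, the $\lambda_i$ are in a fixed strict order, so each $f_r$ coincides there with a single $\lambda_i$. The component is large, so different outcomes correspond to different $\lambda_i$. The outcome of least score is therefore unique and constant on the component.
\end{proof}

\begin{thm}\label{thm:main}
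Let $\cons=(K_r)_{r\in\Omega}$ be a convex consensus and let $1\leq p<\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] $\cons$ has no bridge.
\item[(ii)] For every quasimetric $d$ on $L$, all bisectors of $\cons$ under $d^p$ have measure zero.
\item[(iii)] For every metric $d$ on $L$, all bisectors of $\cons$ under $d^p$ are small.
\end{itemize}
If $\cons$ is polyhedral, they are also equivalent to the following.
\begin{itemize}
\item[(iv)] For every quasimetric $d$ on $L$, $\R(\cons,d^p)$ is a hyperplane rule, and it remains one when $\Omega$ is replaced by any nonempty subset.
\end{itemize}
\end{thm}

\begin{proof}
Proposition~\ref{prop:small} shows that (i) implies (ii), which plainly implies (iii). Proposition~\ref{prop:large} shows that (iii) implies (i). In the polyhedral case (ii) implies (iv) by Proposition~\ref{prop:polyhedral}. Finally (iv) implies (iii), because the boundary of the rule with outcomes $\{r,r'\}$ is $\bis(K_r,K_{r'})$.
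\end{proof}

\begin{eg}[generalized unanimity]\label{eg:unanimity}
Distinct faces $\simp(S)$ and $\simp(S')$ have no bridge. Indeed, (B2) would give $\Min(w)\subseteq S$. A maximizer of $w\cdot y$ on $\simp(S)$ would then put mass on $\Min(w)$, which forces $S=\Min(w)$. Likewise $S'=\Min(w)$.

This recovers \cite[Corollary 6.9]{HW}, including the case in which $d$ is not a quasimetric. The standing assumption there is that $d(t,t')>0$ for $t\in S_r$, $t'\in S_{r'}$ and $r\neq r'$. It makes the sets $S_r^*=\{t:d(t,S_r)=0\}$ distinct. The faces $\simp(S_r^*)$ are $d$-closed and have small intersections, and by the triangle inequality they give the same scores as the faces $\simp(S_r)$. Propositions~\ref{prop:small} and~\ref{prop:polyhedral} now apply.
\end{eg}

\section{Analysis of majority and Condorcet consensuses}\label{s:condorcet}

\subsection{Small boundary}

Bridges can often be excluded by looking at a single ranking.

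\begin{defn}\label{def:best}
A ranking $t$ is \hl{best} for $K\subseteq\simp$ if $K$ is closed under moving mass from any ranking to $t$. It is \hl{worst} for $K$ if $K$ is closed under moving mass from $t$ to any ranking.
\end{defn}

\begin{prop}\label{prop:best}
If some ranking $t$ is worst for $K$ and best for $K'$, then there is no bridge between $K$ and $K'$.
\end{prop}

\begin{proof}
Suppose that $(w,y,y')$ is a bridge, and take $\rho\in\Min(w)$. By (B2) we can move a positive mass of $y'$ from $\rho$ to $t$. The result lies in $K'$, so (B1) gives $w(t)\leq w(\rho)$. Thus $t\in\Min(w)$, and $y_t>0$ by (B2). Moving this mass from $t$ to a ranking in $\Max(w)$ keeps $y$ in $K$ and strictly increases $w\cdot y$. This contradicts (B1).
\end{proof}

\begin{cor}\label{cor:condorcet}
Let $\cons$ be $\cond^{(\alpha,1)}$ or a generalized majority consensus. For every quasimetric $d$ on $L$ and $1\leq p<\infty$, the rule $\R(\cons,d^p)$ on $\simp$ is a hyperplane rule. In particular, the homogenizations of Dodgson's rule and of the voter replacement rule are hyperplane rules.
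\end{cor}

\begin{proof}
For $\cond^{(\alpha,1)}$, a ranking with $b$ first and $a$ last is worst for $K_a$ and best for $K_b$. For generalized majority, any ranking in $S_{r'}$ is worst for $K_r$ and best for $K_{r'}$. Apply Proposition~\ref{prop:best} and Theorem~\ref{thm:main}, and for the last statement Proposition~\ref{prop:homog}.
\end{proof}

The criterion also applies when no worst ranking is at hand.

\begin{eg}[lead under a scoring rule]
Fix positional weights $\omega_1>\omega_2\geq\dots\geq\omega_m$, as for plurality or Borda, and let $0\leq\gamma\leq\omega_1-\omega_2$. Let $K_a$ be the set of distributions in which the average positional score of $a$ exceeds that of every rival by at least $\gamma$. Suppose that $(w,y,y')$ is a bridge between $K_a$ and $K_b$, and let $t\in\Min(w)$. By symmetry we may assume that $a$ is not first in $t$. Exchanging $a$ with the first candidate gives a ranking $t'$ in which the lead of $a$ over every rival is strictly greater than in $t$. The same holds for $z=(1-\varepsilon)e_{t'}+\varepsilon e_\rho$, where $\rho\in\Max(w)$ and $\varepsilon>0$ is small. Then $y+y_t(z-e_t)$ lies in $K_a$ and has a larger inner product with $w$ than $y$ does, contradicting (B1). So this consensus also yields a hyperplane rule for every quasimetric.
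\end{eg}

\subsection{Large bisectors and large boundary}

The restriction to a single Condorcet winner in Corollary~\ref{cor:condorcet} matters. In this subsection $a,b,c$ are three candidates and $\zeta$ is a fixed ranking of the others.

\begin{prop}\label{prop:classify}
Let $m\geq3$ and $1/2\leq\alpha<1$. Then $\cond^{(\alpha,s)}$ has a bridge if and only if $s\geq2$.
\end{prop}

\begin{proof}
We have dealt with $s=1$. For $s\geq2$, the initial $s$-rankings $r$ of $abc\zeta$ and $r'$ of $acb\zeta$ are distinct. Let $w(t)=1$ if $t$ places $b$ above $a$, and $w(t)=0$ otherwise. Then $w\cdot y\leq1-\alpha$ on both $K_r$ and $K_{r'}$. Let $z$ be the uniform distribution on $\Min(w)$, and put
\begin{align*}
y&=\tfrac{1-\alpha}{2}\,(e_{bac\zeta}+e_{cba\zeta})+\alpha\bigl((1-\varepsilon)e_{abc\zeta}+\varepsilon z\bigr),\\
y'&=\tfrac{1-\alpha}{2}\,(e_{bac\zeta}+e_{cba\zeta})+\alpha\bigl((1-\varepsilon)e_{acb\zeta}+\varepsilon z\bigr).
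\end{align*}
We have $y(a\succ b)=y'(a\succ b)=\alpha$. At $\varepsilon=0$, every other comparison made by $abc\zeta$ has mass at least $(1+\alpha)/2>\alpha$ in $y$, and likewise for $acb\zeta$ and $y'$. For small $\varepsilon>0$ we therefore have $y\in K_r$ and $y'\in K_{r'}$, and (B1) and (B2) hold. The sum in (B3) is $1-\alpha$.
\end{proof}

Proposition~\ref{prop:large} now supplies a large bisector for a specially constructed metric. With four or more candidates, the discrete metric already gives ties between winners.

\begin{prop}\label{prop:hamming}
Let $m\geq4$ and $1/2\leq\alpha<2/3$. On a large subset of $\simp$, the rule $\R(\cond^{(\alpha,m)},d_H^p)$ returns exactly $m!/6$ rankings.
\end{prop}

\begin{proof}
Choose $q$ with $1/3<q<1-\alpha$, and let $q'=(1-q)/2<1/3$. Give the orders $\rho=abc,\,bca,\,cab$ the masses $q,\,q',\,q'$. Split the mass of each $\rho$ equally between $\rho\zeta$ and $\bar\zeta\rho$, where $\bar\zeta$ is the reverse of $\zeta$. The resulting point $x^0$ satisfies
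$$x^0(a\succ c)=q,\qquad x^0(b\succ a)=x^0(c\succ b)=q'.$$
Within each of the three groups, every pair not contained in $\{a,b,c\}$ is evenly split.

For $x\in\simp$ near $x^0$, put $\mu=\alpha-x(a\succ c)$, so that $0<\mu<x(c\succ a)$. Let $r$ be a ranking with $a\succ b\succ c$. The cost of a plan is the total mass moved, so $f_r(x)\geq\mu$. From every ranking with $c\succ a$, move the fraction $\mu/x(c\succ a)$ of its mass to $r$. This costs $\mu$ and leads to a point $y$ with $y(a\succ c)=\alpha$. When $x=x^0$, both $y(a\succ b)$ and $y(b\succ c)$ are at least $1-q'>\alpha$, and every remaining comparison made by $r$ has mass
$$\mu+\frac{1-\mu}{2}=\frac{1+\alpha-q}{2}>\alpha.$$
These strict inequalities persist near $x^0$, where we conclude that $f_r(x)=\mu$.

Every other ranking has $b\succ a$ or $c\succ b$. Its score is at least $\alpha-\max\bigl(x(b\succ a),x(c\succ b)\bigr)$, which exceeds $\mu$ near $x^0$. The winners are therefore the $m!/6$ rankings with $a\succ b\succ c$.
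\end{proof}

\begin{remark}
The recommendation in \cite[Section 7]{HW} is to use a metric together with a neutral consensus whose sets are convex, are separated, and meet the boundary of the simplex. Its authors knew of no natural rule of this kind with a large boundary. For $1/2<\alpha<2/3$, the rule in Proposition~\ref{prop:hamming} meets all these requirements. They do not suffice for single winners either, as the next example shows.
\end{remark}

\begin{eg}
Let $m=3$. Declare a candidate to be the consensus choice if at least $3/5$ of the voters rank it first and no candidate is ranked last by more than $3/5$. This consensus has the four recommended properties. Use $d_H$, take $x$ near $\frac12(e_{abc}+e_{bac})$, and put $\mu=x_{abc}+x_{bac}-3/5$. Every score is at least $\mu$. Moving mass $\mu$ from $bac$ to $acb$ reaches $K_a$, and moving it from $abc$ to $bca$ reaches $K_b$. So $a$ and $b$ both win on a large set.
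\end{eg}

\section{Ties in finite electorates}\label{s:finite}

We return to profiles with a fixed number $n$ of voters. Throughout this section $\cons$ is an anonymous consensus on profiles and $d$ is a quasimetric. The norm $N$ is assumed to be \hl{strictly monotone}, meaning that $N(\xi)<N(\eta)$ whenever $0\leq\xi\leq\eta$ and $\xi\neq\eta$. The $\ell^p$ norms with $p<\infty$ have this property. We assume neither convexity nor homogeneity.

\begin{defn}
A ranking $t$ is \hl{best} for $\cons_r$ if $\cons_r$ is closed under replacing any vote by $t$, and \hl{worst} for $\cons_r$ if $\cons_r$ is closed under replacing a vote $t$ by any ranking.

A consensus with $s=1$ is \hl{Maskin monotone} (compare \cite{Mask1999}) if each $\cons_a$ is closed under replacing a vote $t$ by any $t'$ such that all candidates below $a$ in $t$ are also below $a$ in $t'$.
\end{defn}

For a Maskin monotone consensus, rankings with $a$ first are best for $\cons_a$ and rankings with $a$ last are worst. Examples are $\wunam$, the single-winner qualified majority consensuses, and $\cond^{(\alpha,1)}$.

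\subsection{Arbitrary quasimetrics}

\begin{prop}\label{prop:one voter}
Let $t^-$ be worst and $t^+$ best for $\cons_r$, and let $\pi'$ be obtained from $\pi$ by changing one vote from $t^-$ to $t^+$. Then either $F_r(\pi')<F_r(\pi)$, or both $\pi$ and $\pi'$ lie in $\cons_r$.
\end{prop}

\begin{proof}
If $\pi\in\cons_r$ then $\pi'\in\cons_r$. Otherwise let $\sigma\neq\pi$ be a profile in $\cons_r$ nearest to $\pi$, and let $i$ be the voter who changes.

If $\sigma_i\neq\pi_i$, obtain $\sigma'\in\cons_r$ from $\sigma$ by giving $i$ the vote $t^+$. If $\sigma_i=\pi_i=t^-$, choose $j$ with $\sigma_j\neq\pi_j$. Exchange the votes of $i$ and $j$ in $\sigma$, replace the vote $t^-$ now held by $j$ with $\pi_j$, and give $i$ the vote $t^+$. Each of these three steps preserves $\cons_r$, and we call the result $\sigma'$.

In both cases the vector $(d(\pi'_k,\sigma'_k))_k$ is obtained from $(d(\pi_k,\sigma_k))_k$ by replacing a positive entry with zero. Strict monotonicity of $N$ completes the proof.
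\end{proof}

This allows us to use Sperner's theorem in the way Erd\H{o}s \cite{Erdo1945} did for the Littlewood--Offord problem. Let $Q_{rr'}$ be the set of rankings that are best for $\cons_r$ and worst for $\cons_{r'}$.

\begin{prop}\label{prop:sperner}
Let $r\neq r'$ and $q>0$. Suppose that the votes are independent, and that each lies in $Q_{rr'}$ with probability at least $q$ and in $Q_{r'r}$ with probability at least $q$. Then
$$\Pr(F_r=F_{r'})\leq\frac{1}{\sqrt{2q(n+1)}}.$$
\end{prop}

\begin{proof}
By Proposition~\ref{prop:one voter}, changing a vote from $Q_{r'r}$ to $Q_{rr'}$ cannot increase $F_r$ or decrease $F_{r'}$. If both scores stayed the same, the profile would lie in $\cons_r\cap\cons_{r'}$, which is empty. So every such change strictly decreases $F_r-F_{r'}$.

The sets $Q_{rr'}$ and $Q_{r'r}$ are disjoint, since a ranking that is best for both outcomes would put a unanimous profile in $\cons_r\cap\cons_{r'}$. We can therefore generate each vote as follows. With probability $2q$ the voter is \emph{active}: she draws one ranking from each of the two sets according to her conditional distributions, and chooses between them by a fair coin. Otherwise she draws from the remaining part of her distribution.

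Condition on everything except the coins, and let $k$ be the number of active voters. The coin sequences for which $F_r=F_{r'}$ form an antichain in $\{0,1\}^k$. By Sperner's theorem there are at most $\binom{k}{\lfloor k/2\rfloor}\leq2^k/\sqrt{k+1}$ of them. Since $k$ is binomial with parameters $n$ and $2q$,
$$\Pr(F_r=F_{r'})^2\leq\E\frac1{k+1}=\frac{1-(1-2q)^{n+1}}{2q(n+1)}\leq\frac1{2q(n+1)}.\qedhere$$
\end{proof}

\begin{cor}\label{cor:finite}
Let $\cons$ be Maskin monotone or a generalized majority consensus. If the votes are independent and each voter chooses each ranking with probability at least $q>0$, then $\R(\cons,d^N)$ is tied with probability at most $\binom{|\Omega|}{2}/\sqrt{2q(n+1)}$. If $\cons$ is Maskin monotone and the profile is uniformly random, this probability is at most $\binom m2^{3/2}/\sqrt{n+1}$.
\end{cor}

\begin{proof}
Each $Q_{rr'}$ is nonempty, as in Corollary~\ref{cor:condorcet}. In the Maskin monotone case it contains at least the fraction $1/(m(m-1))$ of all rankings. Sum the bound of Proposition~\ref{prop:sperner} over pairs of outcomes.
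\end{proof}

\subsection{Dependence on the number of candidates}

For the usual metrics we can avoid the sum over pairs. Write $t^{\downarrow a}$ for the ranking obtained from $t$ by moving $a$ to last place.

\begin{defn}
A quasimetric $d$ is \hl{stable under demotion} if $d(t^{\downarrow a},\rho^{\downarrow a})\leq d(t,\rho)$ for all $a\in C$ and $t,\rho\in L$ such that $t$ ranks $a$ first.
\end{defn}

\begin{eg}
The metrics $d_H$, $d_K$ and $d_S$ are stable under demotion. For $d_H$ this is clear. For $d_K$, demotion removes all disagreements involving $a$ and leaves the others unchanged. For $d_S$, suppose that $a$ has rank $j$ in $\rho$. The contribution of $a$ falls by $j-1$, that of each of the $j-1$ candidates above $a$ in $\rho$ rises by at most $1$, and the other contributions do not change.
\end{eg}

The counting step below is modelled on the standard bound for the total influence of a monotone Boolean function \cite[Ch.~2]{ODon2014}.

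\begin{prop}\label{prop:sharp}
Let $\cons$ be an anonymous, Maskin monotone, single-winner consensus. Let $d$ be a quasimetric that is stable under demotion, and let $N$ be strictly monotone. For all $m\geq2$ and $n\geq1$, the rule $R=\R(\cons,d^N)$ satisfies, for uniformly random $\pi\in L^n$,
$$\Pr\bigl(|R(\pi)|\geq2\bigr)\leq3\sqrt{\frac{m\ln m}{n}}.$$
In particular this holds for Dodgson's rule and the voter replacement rule.
\end{prop}

\begin{proof}
Suppose that $a\in R(\pi)$ and that voter $i$ ranks $a$ last. Let $\pi'$ be the profile in which she moves $a$ to first place. We claim that $R(\pi')=\{a\}$. Given an outcome $b\neq a$, let $\sigma\in\cons_b$ be nearest to $\pi'$. Replacing $\sigma_i$ by $\sigma_i^{\downarrow a}$ keeps $\sigma$ in $\cons_b$, and $d(\pi_i,\sigma_i^{\downarrow a})\leq d(\pi'_i,\sigma_i)$. Hence $F_b(\pi)\leq F_b(\pi')$. By Proposition~\ref{prop:one voter}, either $F_a(\pi')<F_a(\pi)$ or $\pi'\in\cons_a$. In both cases the claim follows.

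Let $T_a$ and $B_a$ be the numbers of voters who rank $a$ first and last respectively. For fixed $a$ and $i$ the map $\pi\mapsto\pi'$ is injective, so
\begin{equation}\label{eq:count}
\E\sum_{a\in R(\pi)}B_a\ \leq\ \E\sum_{a\in C}\mathbf 1_{R(\pi)=\{a\}}\,T_a .
\end{equation}
Put $\nu=n/m$, $X=\max_aT_a-\nu\geq0$ and $Y=\nu-\min_aB_a\geq0$, and let $I$ be the indicator of a tie. From \eqref{eq:count} we get $\E[(1+I)(\nu-Y)]\leq\E[(1-I)(\nu+X)]$, and therefore
\begin{equation}\label{eq:tie}
2\nu\,\E I\leq\E X+2\,\E Y.
\end{equation}

We may assume that $\lambda=\sqrt{\ln m/\nu}$ is at most $1$, since otherwise the stated bound exceeds $1$. A binomial variable $Z$ with mean $\nu$ satisfies
$$\E e^{\pm\lambda(Z-\nu)}\leq\exp\bigl(\nu(e^{\pm\lambda}-1\mp\lambda)\bigr)\leq e^{\nu\lambda^2}.$$
By Jensen's inequality, $e^{\lambda\E X}\leq\sum_a\E e^{\lambda(T_a-\nu)}\leq me^{\nu\lambda^2}$. This gives $\E X\leq2\sqrt{\nu\ln m}$, and the same bound holds for $\E Y$. Now \eqref{eq:tie} yields $\E I\leq3\sqrt{\ln m/\nu}$.
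\end{proof}

Plurality satisfies these hypotheses, and it shows that only the constant in the bound can be improved. Its rate $n^{-1/2}$ for fixed $m$ is known \cite{Xia2021}. We include a short computation of the dependence on $m$.

\begin{prop}\label{prop:plurality}
Let $\theta_n$ be the probability that plurality is tied on a uniformly random profile with $m$ candidates and $n$ voters. Let $g_m$ be the expected maximum of $m$ independent standard normal variables, so that $g_m\sim\sqrt{2\ln m}$ as $m\to\infty$. For each fixed $m$,
$$\limsup_{n\to\infty}\sqrt n\,\theta_n\geq\tfrac12g_m\sqrt m.$$
\end{prop}

\begin{proof}
Add voters one at a time. After $k$ voters, let $Z_k$ be the highest plurality count and $W_k$ the number of candidates attaining it. The next voter raises the highest count exactly when her favourite is one of these, so $\E Z_{k+1}-\E Z_k=\E W_k/m$.

The vector $\bigl((T_a-n/m)/\sqrt{n/m}\bigr)_a$ has bounded second moments and converges in distribution to $(G_a-\bar G)_a$, where the $G_a$ are independent standard normal variables with average $\bar G$. Hence
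$$\sum_{k<n}(\E W_k-1)=m\,\E Z_n-n\sim g_m\sqrt{mn}.$$
Given that three specified candidates receive $j$ first places in total, their counts are equal with probability $O(1/(j+1))$ by Stirling's formula. So $\Pr(W_k\geq3)=O(1/k)$ for fixed $m$, and $\E W_k-1=\theta_k+O(1/k)$. Thus $\sum_{k<n}\theta_k\sim g_m\sqrt{mn}$. Comparison with $\sum_{1\leq k<n}k^{-1/2}\sim2\sqrt n$ gives the result.
\end{proof}

\section{Discussion and future work}\label{s:future}

For $\ell^p$-votewise metrics with $p<\infty$, the results lead to the following conclusions.
\begin{itemize}
\item Whether a convex consensus has small bisectors under all metrics is decided by Definition~\ref{def:bridge}. The answer is the same for every $p$, so passing from $\ell^1$ to a strictly convex $\ell^p$ does not remove the obstruction.
\item Separation of the consensus sets is not necessary for decisiveness. The Condorcet winner sets all contain the centre of the simplex and yet have no bridge.
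\item Separation is not sufficient either, even together with neutrality, convexity and contact with the boundary of the simplex.
\end{itemize}
The restriction to finite $p$ is needed. Under $d_H^\infty$, all candidates tie in every election without a Condorcet winner when the consensus is $\cond$.

The necessity part of Theorem~\ref{thm:main} concerns bisectors. With three or more outcomes, a large bisector might lie where neither of its two outcomes wins. If a bridge between $K_r$ and $K_{r'}$ satisfies $h_{K_{r''}}(w)\leq h_{K_r}(w)$ for every outcome $r''$, then the proof of Proposition~\ref{prop:large} gives a large boundary. We have not characterized the consensuses whose boundary alone is small under every metric. The metric in that proof is also not neutral in general, and it would be useful to know the corresponding criterion for neutral metrics.

Finally, we do not know whether Proposition~\ref{prop:sharp} holds without stability under demotion. For arbitrary quasimetrics, the worst-case coefficient of $n^{-1/2}$ has order between $\sqrt{m\ln m}$ and $m^3$.

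\end{document}
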